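\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\mathrm{dist}}
\def\qed{\hfill\rule[-1pt]{5pt}{5pt}\par\medskip}

\title{\LARGE \bf When Can Mode Flipping in Switched Systems\\ Converge at a Uniformly Linear Rate?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper concerns descent methods for optimal mode scheduling which, like the algorithm of Wardi and Egerstedt, satisfy an Armijo inequality and change the mode only where the insertion gradient is within a fixed factor of its infimum $D_\sigma$. We ask whether a bounded number of such flips can halve $|D_\sigma|$ from every nearly stationary schedule near an optimum. For any number of modes with commuting control fields, the answer is yes under a strict Kelley condition and positivity of the second variation, however many modes slide together. The proof chooses the flipped set by means of a maximum principle derived from the boundedness of successive projections on hyperplanes. Two examples show the limits of this result. On the double tank of Wardi and Egerstedt, started at its set point, only the Kelley condition fails, and the answer is no for every choice of sets and step sizes. On a problem satisfying all of our hypotheses, their own algorithm can need at least $c|D_\sigma|^{-1/2}$ iterations for one halving. This holds however it selects its sets, for a range of parameters that includes theirs.
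\end{abstract}

\section{Introduction}
Consider a switched system and a cost functional of the form
\begin{equation}\label{sys}
\dot x=f(x,v),\qquad J=\int_0^T L(x)\,dt,
\end{equation}
where $x\in R^n$, $x(0)$ is given, and $v$ takes values in a finite set $V$. A schedule $\sigma$ is an input $v(\cdot)$ with finitely many switches. Often no schedule minimizes $J$, because the optimal motion slides: several modes are equally good over a time interval and have to be mixed there.

Many scheduling algorithms rely on the insertion gradient \cite{EWA}, the rate at which $J$ changes when a mode is inserted for a short time. Its infimum $D_\sigma\le0$ measures the failure of the minimum principle. Wardi and Egerstedt \cite{WE} flip the mode on a subset of the times where the insertion gradient is at most $\eta D_\sigma$, with $\eta\in(0,1)$ fixed. Armijo backtracking determines the measure of the subset, and an arbitrary {\it selection map} determines its location. Related methods appear in \cite{WEH,CM,HLS,W}.

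Fast rates have been established for other kinds of algorithms. Conditional-gradient methods converge linearly under a growth condition on the linearized cost \cite{Dunn,KW}, but that condition excludes sliding. Shooting converges quadratically in the presence of singular arcs \cite{ABM}, but it needs the arc structure in advance and its iterates are not schedules. We know of no published linear rate at a sliding mode for flips of the kind used in \cite{WE}.

Our question comes from the sufficient-descent estimate of \cite{WE}. That estimate is described there as a uniformly linear rate, and it depends neither on the length of the schedule nor on the selection map. However, it covers only steps of measure $O(|D_\sigma|)$. If such steps made $D_\sigma$ decay geometrically, the inputs would converge in $L^1$ to a $V$-valued function, so their limit could not slide. Can the freedom in the flipped set be used to obtain a uniformly linear rate in the literal sense, so that a bounded number of flips always halves $|D_\sigma|$?

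We give three answers.
\begin{enumerate}
\item It can, near an extremal with a strict Kelley condition and a positive second variation, if the control fields commute (Proposition \ref{main}). Any number of modes may tie, on an arbitrary set of times. For linear dynamics with a full-rank input matrix and a strongly convex $L$, the result is global.
\item It cannot on the double tank of \cite{WE} started at its set point, whichever sets are flipped (Proposition \ref{tank}). Thus the Kelley condition cannot be omitted.
\item Even under the hypotheses of the first answer, the backtracking rule of \cite{WE} can defeat every selection map, for a range of parameters that includes those used there (Proposition \ref{zig}).
\end{enumerate}

The main difficulty in the first answer arises when three or more modes tie. The switching function is then a vector, and a flip that helps one pair of modes can harm another. We control this interaction with a theorem of Aharoni, Duchet and Wajnryb \cite{ADW}, using an invariant convex set much as Dupuis and Ishii do for the Skorokhod problem \cite{DI}. We also borrow Goh's transformation \cite{Goh} and the two-grid idea of treating oscillatory and smooth errors separately.

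Section II formulates the problem and recalls known facts. Section III presents and analyzes the algorithm, Section IV contains the two examples, and Section V concludes.

\section{Problem Formulation and Background}
\begin{assumption}\label{ass}
$V\subset R^m$ is finite, and $f(x,v)=f_0(x)+g(x)v$. The functions $f_0,g,L$ are $C^3$, and the columns of $g$ commute: $[g_i,g_j]=0$. The trajectories of all relaxed controls exist on $[0,T]$ and stay in one bounded set.
\end{assumption}

Every two-mode system can be written in this form with $m=1$. The commutation also holds whenever $g$ is constant. A relaxed control is a measurable function $u:[0,T]\to\mathrm{co}\,V$. These controls form a compact space under the metric
\[
\dist(u,u')=\max_t\Big|\int_0^t(u-u')\Big|,
\]
and the schedules are dense in it. We identify a schedule $\sigma$ with its input $v$, ignore null sets, and write $\ell(\sigma)$ for its number of arcs. Lebesgue measure is $\mu$, and $\|\cdot\|$ is the supremum norm.

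The costate solves $\dot p=-f_x^Tp-L_x^T$ with $p(T)=0$, and the switching function is $\phi_u=g(x)^Tp$. The insertion gradient and the optimality function of \cite{WE} are
\[
D_{\sigma,s,w}=\ip{\phi_\sigma(s)}{w-v(s)},\qquad D_\sigma=\inf_{s,w}D_{\sigma,s,w}.
\]
Fix $0<\alpha<\eta<1$. We call a change from $\sigma$ to a schedule $\sigma'$ an {\it admissible flip} if, with $S=\{s:v'(s)\ne v(s)\}$,
\begin{equation}\label{adm}
\begin{gathered}
D_{\sigma,s,v'(s)}\le\eta D_\sigma\quad\text{for }s\in S,\\
J(\sigma')-J(\sigma)\le\alpha\mu(S)D_\sigma.
\end{gathered}
\end{equation}
The algorithm of \cite{WE} makes admissible flips. It forms the set $S_{\sigma,\eta}=\{s:\min_wD_{\sigma,s,w}\le\eta D_\sigma\}$. Its selection map proposes subsets of measure $\beta^j\mu(S_{\sigma,\eta})$, $j=0,1,\ldots$, where $\beta\in(0,1)$, and the first one to satisfy \eqref{adm} is flipped. With more than two modes, \cite{WE} always inserts a minimizing mode. Definition \eqref{adm} permits any mode that passes the threshold, and we will use this latitude.

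A method is {\it uniformly linear} on a set of initial schedules if there are constants $C,N>0$ such that
\begin{equation}\label{ul}
|D_{\sigma_k}|\le C\,2^{-k/N}|D_{\sigma_0}|
\end{equation}
for every $\sigma_0$ in that set and every iterate $\sigma_k$.

We next recall some standard facts. Below, $K$ denotes constants that do not depend on the control and may change from line to line. The pair $z=(x,p)$ satisfies
\[
\dot z=F(z)+\sum_iu_iG_i(z),
\]
where $F$ and $G_i$ are the Hamiltonian vector fields of $H_0=p^Tf_0+L$ and $p^Tg_i$. The $G_i$ commute. Hence, with vector fields acting as derivations, $\dot\phi_i=-G_iH_0$, and $\phi,\dot\phi,\ddot\phi$ are bounded by $K$. The {\it Kelley matrix}
\[
B_u(t)=\big((G_iG_jH_0)(z(t))\big)_{i,j}
\]
is symmetric, bounded by $K$, and $K$-Lipschitz in $t$. The function $\phi_u$ is the gradient of $J$, and for $\nu=u'-u$,
\begin{gather}
\|\phi_{u'}-\phi_u\|\le K\|\nu\|_{L^1},\label{lip}\\
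J(u')-J(u)=\int\ip{\phi_u}{\nu}+\tfrac12\Omega_u(\nu)+O(\|\nu\|_{L^1}^3).\label{taylor}
\end{gather}
Here $\Omega_u(\nu)=\iint\nu(t)^TH_u(t,s)\nu(s)\,ds\,dt$. For $s\le t$,
\[
H_u(t,s)=H_u(s,t)^T=\big[g^T\Pi+(g^Tp)_x\big](t)\,\Phi(t,s)\,g(x(s)),
\]
where $\Phi$ is the transition matrix of $f_x$ and
\[
\dot\Pi=-f_x^T\Pi-\Pi f_x-(p^Tf+L)_{xx},\qquad\Pi(T)=0.
\]
By commutation, $H_u$ is continuous across the diagonal, so $\Omega_u$ is defined on vector measures. The kernel vanishes when either argument equals $T$. The functions $z,\phi_u,B_u,H_u$, in the supremum norm, and the cost $J$ depend continuously on $u$ in the metric $\dist$.

A relaxed control $u^*$ is an {\it extremal} if $u^*(t)$ minimizes $\ip{\phi_{u^*}(t)}{\cdot}$ over $\mathrm{co}\,V$ for almost every $t$. Every limit of schedules with $D_\sigma\to0$ is an extremal. For distinct $a,w\in V$, let $Z_{aw}$ be the closed set of times at which both $a$ and $w$ are minimizers, and let $Z=\bigcup Z_{aw}$. A {\it tie measure} is a measure
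\begin{equation}\label{tie}
\nu=\sum_{a\ne w}(w-a)\pi_{aw},
\end{equation}
where $\pi_{aw}$ is a finite nonnegative measure on $Z_{aw}$. We call $u^*$ {\it nondegenerate} if:
\begin{itemize}
\item[(i)] $B_{u^*}(t)$ is positive definite for all $t\in Z$ (the strict Kelley condition);
\item[(ii)] $\Omega_{u^*}(\nu)>0$ for every tie measure $\nu$ whose restriction to $[0,T)$ is nonzero.
\end{itemize}
These conditions place no restriction on the structure of $Z$ or on the regularity of $u^*$. They are stronger than the classical sufficient conditions at transversal switches, and (i) concerns all directions in $R^m$.

The last result that we recall is due to \cite{ADW}. We need a bound that is uniform over all orders of projection, so a short proof is included in the appendix.
\begin{proposition}\label{adw}
Given finitely many affine hyperplanes in a Euclidean space, the set of all points obtained from $0$ by successive orthogonal projections on them is bounded.
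\end{proposition}

\section{Algorithm with Balanced Flips}
The algorithm combines two kinds of flips. A {\it balanced flip} acts on a possibly large set, whose effects on the state nearly cancel. It lowers all the large violations of the minimum principle at once, up to a slowly varying error. A bounded number of {\it short flips} then removes that error.

Two lemmas, proved in the appendix, underlie the balanced flip. For relaxed controls $u,u'$, put
\begin{equation}\label{yY}
y(t)=\int_0^t(u-u'),\qquad Y(t)=\int_t^Ty.
\end{equation}
Since $y(0)=0$ and $\dot y$ is bounded, and by integration by parts,
\begin{equation}\label{interp}
\|y\|^2\le K\|Y\|,\qquad \int|y|^2\le\|Y\|\,\|u-u'\|_{L^1}.
\end{equation}
\begin{lemma}\label{resp}
We have $\phi_{u'}=\phi_u-B_uY+R$, where $R(T)=0$ and $|\dot R|\le K(\|Y\|+|y|^2)$. In particular, $\|\phi_{u'}-\phi_u\|\le K\|Y\|$.
\end{lemma}

The second lemma is the maximum principle mentioned in the abstract. Let $\mathcal N=\{a-w:a,w\in V,\ a\ne w\}$.
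\begin{lemma}\label{max}
Let $A(t)$ be symmetric and $K_0$-Lipschitz, with $\kappa I\le A\le K_0I$ for some $\kappa>0$. Let $y$ be Lipschitz with $y(0)=0$, let $q(t)=\int_t^TAy$, and let $\delta>0$. Suppose that for almost every $t$, $\dot y(t)$ is a nonnegative combination of vectors $b\in\mathcal N$ satisfying $\ip{q(t)}{b}\le\delta$. Then $\|q\|\le K\delta$, where $K$ depends only on $\mathcal N,T,\kappa,K_0$.
\end{lemma}

The algorithm has two parameters, $\kappa>0$ and $\theta\in(0,\theta_0]$. From now on, $K$ and the small number $\theta_0$ may depend on the problem and on $\alpha,\eta,\kappa$, but not on $\theta$. Constants $C$ may also depend on $\theta$ and on the extremal under consideration.

Consider a schedule $\sigma$ with $d=|D_\sigma|>0$, and a threshold $\eta'\in(0,1)$. For $b\in\mathcal N$, let $O_b$ be the union of those components of $\{s:\ip{\phi_\sigma(s)}{b}>\eta'd\}$ that contain a point with $\ip{\phi_\sigma}{b}\ge(1+\eta')d/2$. Such a component, unless it reaches $0$ or $T$, has an interior maximum. As $|\ddot\phi_\sigma|\le K$, its length is at least $K^{-1}\sqrt{(1-\eta')d}$. So for fixed $\eta'$ there are $O(d^{-1/2})$ of them.

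Call $w\ne v(s)$ {\it eligible} at $s$ if $s\in O_{v(s)-w}$. If $v'$ is obtained from $v$ by inserting eligible modes, then
\begin{equation}\label{rest}
\ip{\phi_\sigma(s)}{v'(s)-w}\le\max\Big\{1-\eta',\frac{1+\eta'}2\Big\}d
\end{equation}
for all $s$ and $w$, except when $v'(s)=v(s)$ and $w$ is eligible at $s$. In that case the left side is at most $d$. At a changed point, \eqref{rest} follows by writing $v'-w=(v-w)-(v-v')$.

{\it Short flip.} Take $\eta'=1-2\theta$, and let $E$ be the set of times having an eligible mode. On the leftmost part of $E$ of measure $\lambda=\min\{\mu(E),\theta^2d\}$, insert the first eligible mode in a fixed ordering of $V$. By \eqref{lip} and \eqref{rest}, for small $\theta_0$ this flip is admissible and
\begin{gather}
J(\sigma')-J(\sigma)\le-(1-3\theta)\lambda d,\label{s1}\\
|D_{\sigma'}|\le d+K\lambda,\label{s2}\\
|D_{\sigma'}|\le(1-\theta/2)d\quad\text{if }\lambda<\theta^2d.\label{s3}
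\end{gather}

{\it Balanced flip.} Take $\eta'=\eta$, $\delta=10\theta d$, and
\[
A=B_\sigma+\max\{0,\kappa-\lambda_{\min}(B_\sigma)\}I.
\]
Divide $[0,T]$ into at most $Cd^{-1/2}$ cells of length at most $h=\sqrt{\theta\delta}$, so that each $O_b$ is a union of cells. For a cell $I$ and a mode $a$, let $I_a=\{s\in I:v(s)=a\}$. For every non-null $I_a$ and every $w$ eligible on it, introduce a variable $\rho_{Iaw}\ge0$, subject to $\sum_w\rho_{Iaw}\le1$. Define $y$ by $y(0)=0$ and $\dot y=\sum_w\rho_{Iaw}(a-w)$ on $I_a$. Solve the convex quadratic program
\begin{equation}\label{qp}
\min_\rho\ \frac12\int_0^T\ip{Ay}{y}\,dt-\delta\sum_{I,a,w}\rho_{Iaw}\,\mu(I_a).
\end{equation}
Then insert each $w$ on a subset of $I_a$ that has measure $\rho_{Iaw}\mu(I_a)$ and the same barycenter as $I_a$.

These subsets can be chosen disjoint. For the first $w$, slide an interval whose intersection with $I_a$ has the required measure from left to right until the barycenters agree. The rest of $I_a$ again has the same barycenter, so the construction can be repeated on it.

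For both kinds of flip, there are at most $Cd^{-1/2}$ cut points between which the new mode is a function of the old mode. Therefore
\begin{equation}\label{len}
\ell(\sigma')\le\ell(\sigma)+Cd^{-1/2}.
\end{equation}

\begin{algorithm}\label{alg}
{\it Step 0:} Choose any schedule $\sigma$.\\
{\it Step 1:} Record $d=|D_\sigma|$. If $d=0$, stop. Otherwise replace $\sigma$ by the result of a balanced flip.\\
{\it Step 2:} While $|D_\sigma|>(1-\theta)d$, replace $\sigma$ by the result of a short flip, computed from the current value of $D_\sigma$.\\
{\it Step 3:} Return to Step 1.
\end{algorithm}

We call one pass through Steps 1 and 2 a {\it stage}, and write $\sigma_k$ for the schedule after $k$ flips. Each flip needs one integration of the state and costate equations.

\begin{proposition}\label{bal}
Let $\sigma'$ result from $\sigma$ by a balanced flip, and let $d=|D_\sigma|$. If $\theta_0$ is small enough, the flip is admissible, $|D_{\sigma'}|\le2d$, and $\dist(\sigma,\sigma')\le K\sqrt d$. If moreover $A=B_\sigma$ at all times having an eligible mode, then there is a $Kd$-Lipschitz function $r$ with $r(T)=0$ such that
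\begin{equation}\label{mod}
\ip{\phi_{\sigma'}(s)-r(s)}{v'(s)-w}\le(1-5\theta)d
\end{equation}
for all $w\in V$ and almost every $s$.
\end{proposition}
\begin{proof}
Let $y$ correspond to the solution of \eqref{qp}, and put $Y=\int_t^Ty$ and $q=\int_t^TAy$. Integration by parts gives
\begin{equation}\label{qY}
q=AY+\int_t^T\dot AY,\qquad\|Y\|\le K\|q\|.
\end{equation}
Let $\omega$ be the largest oscillation on a cell of the functions $\ip qb$, $b\in\mathcal N$. By \eqref{interp} and \eqref{qY}, $\omega\le Kh\|q\|^{1/2}$.

The derivative of the objective in \eqref{qp} with respect to $\rho_{Iaw}$ is $\int_{I_a}(\ip q{a-w}-\delta)$. It is nonpositive if $\rho_{Iaw}>0$, and then $\ip q{a-w}\le\delta+\omega$ on $I$. Lemma \ref{max} yields $\|q\|\le K(\delta+h\|q\|^{1/2})$. Since $h^2=\theta\delta$,
\[
\|q\|+\|Y\|\le K\delta,\qquad\omega\le K\sqrt\theta\,\delta\le\delta/4.
\]
If part of $I_a$ is left unchanged, then $\sum_w\rho_{Iaw}<1$ and the derivatives are nonnegative. Hence
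\begin{equation}\label{push}
\ip{q(s)}{v(s)-w}\ge3\delta/4
\end{equation}
whenever $s$ is unchanged and $w$ is eligible at $s$.

Let $\tilde y,\tilde Y$ be given by \eqref{yY} for the pair $v,v'$. Since measures and barycenters were matched, $\tilde y-y$ vanishes at the ends of each cell and has integral zero over it. Thus $\|\tilde Y-Y\|\le Kh^2=K\theta\delta$. In particular $\|\tilde Y\|\le K\delta$, and \eqref{interp} gives the bound on $\dist(\sigma,\sigma')$.

Let $\lambda$ be the flipped measure. Two integrations by parts give
\[
\eta d\lambda\le\int\ip{\phi_\sigma}{v-v'}
=-\ip{\dot\phi_\sigma(0)}{\tilde Y(0)}-\int\ip{\ddot\phi_\sigma}{\tilde Y}\le K\delta.
\]
So $\lambda\le K\theta$, and $\int|\tilde y|^2\le K\theta\delta$ by \eqref{interp}.

By Lemma \ref{resp}, the switching function stays within $K\delta$ of $\phi_\sigma$ along the segment from $v$ to $v'$. Hence
\[
J(\sigma')-J(\sigma)\le-\lambda(\eta d-K\delta)\le-\alpha\lambda d,
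\]
and $|D_{\sigma'}|\le d+K\delta\le2d$.

The remainder $R$ in Lemma \ref{resp} has a derivative that splits into a part bounded by $K\delta$ and a part bounded by $K|\tilde y|^2$. Integrate both parts from $T$ and use \eqref{qY}. This gives
\[
\phi_{\sigma'}=\phi_\sigma-q+(A-B_\sigma)Y+r+e,
\]
where $r(T)=0$, $|\dot r|\le K\delta$ and $\|e\|\le K\theta\delta$. If $s$ is unchanged and $w$ is eligible, \eqref{push} bounds the left side of \eqref{mod} by $d-3\delta/4+K\theta\delta$. Otherwise \eqref{rest} bounds it by $\max\{1-\eta,(1+\eta)/2\}d+K\delta$. For small $\theta_0$, both bounds are at most $d-\delta/2=(1-5\theta)d$.
\end{proof}

Consider a stage starting at level $d$, and let $M$ be the sum of the measures of its short flips up to some point. By \eqref{s1} and \eqref{s2}, these flips lower $J$ by at least $(1-4\theta)dM$, and $|D_\sigma|\le2d+KM$ throughout. At most $2M/(\theta^2d)$ of them have full size. By \eqref{s3}, each of the others lowers $|D_\sigma|$ by at least $\theta d/4$, so there are at most $4(2d+KM)/(\theta d)$ of those. Since $J$ is bounded, every stage is finite, with
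\begin{equation}\label{count}
M\le K/d,\qquad\text{number of flips}\le C(1+M/d).
\end{equation}
Near a nondegenerate extremal, $M$ is much smaller.

\begin{proposition}\label{short}
Let $u^*$ be nondegenerate, let $0<\kappa<\min_Z\lambda_{\min}(B_{u^*})$, and let $0<\theta\le\theta_0$. There are $\Lambda,\epsilon_1>0$ such that $M\le\Lambda d$ in every stage that starts with $\dist(\sigma,u^*)\le\epsilon_1$ and $d\le\epsilon_1$.
\end{proposition}
\begin{proof}
Let $\mathcal M$ be the weak-$*$ compact set of tie measures \eqref{tie} for which $\sum\pi_{aw}$ has mass at most $1$. Let $\mathcal R$ be the compact set of $K$-Lipschitz functions vanishing at $T$, with $K$ as in Proposition \ref{bal}. We have $\Omega_{u^*}\ge0$ on $\mathcal M$. The pairs $(\nu,\hat r)\in\mathcal M\times\mathcal R$ with $\int\ip{\hat r}{d\nu}\le-\theta$ form a compact set. By (ii), $\Omega_{u^*}(\nu)$ is bounded away from zero on it. So we can choose $\Lambda>0$ such that
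\begin{equation}\label{Lam}
\theta+\int\ip{\hat r}{d\nu}+\frac\Lambda2\Omega_{u^*}(\nu)>0\quad\text{on }\mathcal M\times\mathcal R.
\end{equation}

Suppose the assertion fails for this $\Lambda$ along a sequence of stages with $\sigma\to u^*$ and $d\to0$. At a time having an eligible mode, two modes are within $d$ of minimizing $\ip{\phi_\sigma}{\cdot}$. Such times therefore approach $Z$, and eventually $A=B_\sigma$ at all of them. So \eqref{mod} holds for the schedule $\sigma'$ that follows the balanced flip.

Let $\sigma''$ be the first schedule in the stage at which $M>\Lambda d$. The last flip has measure at most $\theta^2(2+K\Lambda)d$, so $M\le Cd$. Consequently $\sigma',\sigma''\to u^*$ and $D_{\sigma'},D_{\sigma''}\to0$. It follows that the sets $\{v'=a,\ v''=w\}$, $a\ne w$, eventually lie in any given neighborhood of $Z_{aw}$. Their total measure is at most $M$. Along a subsequence,
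\[
\frac{v''-v'}{M}\,dt\to\nu\in\mathcal M,\quad\frac rd\to\hat r\in\mathcal R,\quad\frac Md\to\Lambda'\ge\Lambda.
\]
By \eqref{taylor} and \eqref{mod},
\begin{align*}
-(1-4\theta)dM&\ge J(\sigma'')-J(\sigma')\\
&\ge-(1-5\theta)dM+\int\ip r{v''-v'}\\
&\quad+\tfrac12\Omega_{\sigma'}(v''-v')-KM^3.
\end{align*}
Divide by $dM$ and pass to the limit. We obtain $\theta+\int\ip{\hat r}{d\nu}+\frac12\Lambda'\Omega_{u^*}(\nu)\le0$, contradicting \eqref{Lam}.
\end{proof}

We can now prove the main positive result.
\begin{proposition}\label{main}
Under Assumption \ref{ass}, let $u^*,\kappa,\theta$ be as in Proposition \ref{short}. Algorithm \ref{alg} makes only admissible flips, and there are $\epsilon_0,C,N>0$ such that
\begin{equation}\label{result}
\begin{gathered}
|D_{\sigma_k}|\le C\,2^{-k/N}|D_{\sigma_0}|,\\
\ell(\sigma_k)\le\ell(\sigma_0)+C|D_{\sigma_k}|^{-1/2}
\end{gathered}
\end{equation}
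whenever $\dist(\sigma_0,u^*)\le\epsilon_0$ and $|D_{\sigma_0}|\le\epsilon_0$. If $u^*$ is the only extremal, then \eqref{result} holds for every initial schedule, with $C,N$ independent of it.
\end{proposition}
\begin{proof}
Let $d_i$ be the level at which stage $i$ starts, so that $d_{i+1}\le(1-\theta)d_i$. A stage with $M\le\Lambda d_i$ moves the schedule by at most $K\sqrt{d_i}+K\Lambda d_i$ in the metric $\dist$. These bounds sum to at most $C\sqrt{d_0}$. Hence, for small $\epsilon_0$, Proposition \ref{short} applies to every stage by induction.

By \eqref{count}, each stage then has a bounded number of flips, and $|D_\sigma|\le Cd_i$ during stage $i$. This proves the first inequality. By \eqref{len}, the number of arcs added up to the end of stage $i$ is at most $C\sum_{j\le i}d_j^{-1/2}\le Cd_i^{-1/2}$, which proves the second.

If $u^*$ is the only extremal, compactness gives $\epsilon_2\in(0,\epsilon_1]$ such that $|D_\sigma|\le\epsilon_2$ implies $\dist(\sigma,u^*)\le\epsilon_1$. Stages with $d\le\epsilon_2$ have $M/d\le\Lambda$. The others have $M/d\le K/\epsilon_2^2$ by \eqref{count}. The same argument now applies to every initial schedule.
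\end{proof}

\begin{corollary}
Suppose that $f_0$ is affine, $g$ is constant of rank $m$, and $L$ is $C^3$ with a positive definite Hessian. For small enough $\kappa$ and then $\theta$, Algorithm \ref{alg} reaches $|D_\sigma|\le\epsilon$ and $J(\sigma)-\inf J\le T\epsilon$ within $O(\log(1/\epsilon))$ flips, adding $O(\epsilon^{-1/2})$ arcs. The constants do not depend on the initial schedule.
\end{corollary}
\begin{proof}
The relaxed cost is strictly convex. So there is exactly one extremal, and $J(\sigma)-\inf J\le T|D_\sigma|$. Moreover $B=g^TL_{xx}g$ and $\Omega(\nu)=\int\xi^TL_{xx}\xi$, where $\xi(t)=\int_{[0,t]}\Phi(t,s)g\,d\nu(s)$. Thus (i) and (ii) hold. Apply \eqref{result} until the first iterate with $|D_\sigma|\le\epsilon$, using \eqref{len} for the last flip.
\end{proof}

The exponent $1/2$ cannot be lowered. For $\dot x=\pm1$, $x(0)=0$ and $L=x^2/2$, an arc of length $l$ costs at least $l^3/24$. Hence $T|D_\sigma|\ge J(\sigma)\ge T^3/(24\ell(\sigma)^2)$.

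\section{Examples}
\subsection{The double tank}
The example in \cite{WE} is
\begin{equation}\label{tk}
\begin{gathered}
\dot x_1=v-\sqrt{x_1},\qquad\dot x_2=\sqrt{x_1}-\sqrt{x_2},\\
V=\{1,2\},\qquad L=2(x_2-3)^2.
\end{gathered}
\end{equation}
We start it at the set point $x(0)=(3,3)$, whereas \cite{WE} uses $(2,2)$. The state stays in $[1,4]^2$, where the data are smooth. The sliding control $u^*\equiv\sqrt3$ is optimal, with $p\equiv0$.

Condition (ii) holds, because $\Omega_{u^*}(\nu)=4\int\xi_2^2$ for the linearized response $\xi$, and $\xi_2=0$ forces $\xi_1=0$ and then $\nu=0$ on $[0,T)$. Condition (i) fails, because $B_{u^*}=0$. Adding any positive multiple of $(x_1-3)^2$ to $L$ restores (i), and then Proposition \ref{main} applies. Without that term, no method made of admissible flips satisfies \eqref{ul} near $u^*$.

\begin{proposition}\label{tank}
For \eqref{tk} with $x(0)=(3,3)$, there are schedules $\sigma^h\to u^*$, $h\downarrow0$, with $0\ne D_{\sigma^h}\to0$ and the following property. For every $N$ and $\gamma<1$, if $h$ is small enough, then every schedule $\sigma'$ obtained from $\sigma^h$ by at most $N$ admissible flips satisfies $|D_{\sigma'}|\ge\gamma|D_{\sigma^h}|$.
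\end{proposition}
\begin{proof}
Put $a_i=1/(2\sqrt{x_i})$ and $a=1/(2\sqrt3)$. The switching function is $p_1$. Rescale by
\[
t=T/2+hs,\quad x_2=3+h^2X,\quad p_1=h^4P,\quad p_2=h^3Q.
\]
With primes on functions denoting derivatives in $s$,
\begin{equation}\label{scaled}
\begin{gathered}
P'=a_1(hP-Q),\qquad Q'=ha_2Q-4X,\\
X''=a_1(v-\sqrt{x_1})-a_2\dot x_2.
\end{gathered}
\end{equation}

{\it Initial schedules.} Let $\chi$ be smooth, odd, supported in $[-1,1]$, and positive and unimodal on $(0,1)$. Scale it so that $u_0=\sqrt3+\chi^{(4)}/(4a^2)$ has values in $(1,2)$. Let $\zeta\ge0$ be smooth, supported in $[-1,1]$, and equal to $1$ near $0$. Prescribe
\[
X=\chi''/(4a)+(c_0+c_1s)\zeta.
\]
Through \eqref{tk}, this determines $x_1$ and a control. Solve for $P,Q$ backward from $P(1)=Q(1)=0$. The pair $(P(-1),Q(-1))$ is a smooth function of $(h,c_0,c_1)$. At $h=0$ it equals $(4a\int(s+1)X,\ 4\int X)$, which is an invertible linear function of $(c_0,c_1)$. The implicit function theorem gives $c_0(h),c_1(h)\to0$ for which the pair vanishes.

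Then $p=0$ for $|s|\ge1$, and uniformly in $s$, $P\to\chi$ and the control tends to $u_0$. In particular, it is a relaxed control for small $h$. Approximate it by a schedule $\sigma^h$ so closely that $J(\sigma^h)\le Kh^5$, $P\to\chi$ uniformly on the rescaled horizon, and the rescaled input tends weak-$*$ to $u_0$. Both modes then occur in any fixed $s$-interval for small $h$, so $|D_{\sigma^h}|/h^4\to\|\chi\|$.

{\it Limits of the iterates.} Take any sequence $h\to0$ and chains $\sigma^h=\sigma_0,\ldots,\sigma_N$ of admissible flips, allowing empty flips. Put $\Delta_k=|D_{\sigma_k}|/h^4$. It suffices to find a subsequence along which $\liminf\Delta_k\ge\|\chi\|$ for all $k\le N$.

The cost does not increase, so $\int X_k^2\,ds\le K$. Also $|X_k''|\le K$. Hence $X_k$ and $X_k'$ are uniformly bounded, and $x\to(3,3)$ uniformly. Along a subsequence, $X_k\to\bar X_k$ locally uniformly and the rescaled inputs tend weak-$*$ to some $u_k$, where
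\[
\bar X_k\in L^2(R),\qquad\bar X_k''=a(u_k-\sqrt3).
\]
These two facts imply $\bar X_k'\to0$ at infinity. So on each sufficiently remote unit interval $I$, the mean of $u_k$ lies in $(1,2)$, and both modes occur on $I$ for small $h$. For such $I$ and $h$,
\begin{equation}\label{remote}
\Delta_k\ge\min_I|P_k|.
\end{equation}

We claim that, along a further subsequence, one of the following holds for each $k$:
\begin{itemize}
\item[(A)] $P_k$ converges locally uniformly to a bounded function $\bar P$ with $\bar P''=4a\bar X_k$;
\item[(B)] $\Delta_k\to\infty$ and, if $k<N$, $\bar X_{k+1}=\bar X_k$.
\end{itemize}
Let $M_h=|P_k(0)|+|Q_k(0)|$. Suppose first that $M_h\to\infty$. By \eqref{scaled}, we may assume that $P_k/M_h$ tends to a nonzero affine function, and then $\Delta_k\to\infty$ by \eqref{remote}. If that function is constant, the flips in any bounded interval eventually all have the same direction. If it is not, \eqref{remote} gives $\Delta_k/M_h\to\infty$. There are then eventually no flips in any bounded interval, since a flip requires $|P_k|\ge\eta\Delta_k$. In both cases $\bar X_{k+1}-\bar X_k$ is convex or concave and lies in $L^2(R)$. It is therefore zero, and (B) holds.

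Suppose next that $M_h$ is bounded. We may assume that $P_k\to\bar P$, where $\bar P''=4a\bar X_k$. If $\bar P$ is bounded, (A) holds. Otherwise, since $\bar P''$ is bounded, $|\bar P|$ is arbitrarily large throughout suitable remote unit intervals. Then $\Delta_k\to\infty$, there are eventually no flips in any bounded interval, and (B) holds.

{\it Induction.} Call a function {\it tame} if it is the second derivative of a bounded function. We show that each $\bar X_k$ either equals $\bar X_0=\chi''/(4a)$ or is not tame, and that $\liminf\Delta_k\ge\|\chi\|$. Assume the first statement at index $k$. In case (B), the bound on $\Delta_k$ and the statement at $k+1$ are immediate.

In case (A), $\bar X_k$ is tame, so $\bar X_k=\bar X_0$, $u_k=u_0$, and $\bar P=\chi+c$ for a constant $c$. Both modes eventually occur in every fixed interval. Since $\chi$ is odd,
\[
\liminf\Delta_k\ge\|\chi+c\|\ge\|\chi\|.
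\]
By \eqref{adm}, $u_k-u_{k+1}$ is nonnegative where $\chi+c>0$, nonpositive where $\chi+c<0$, and zero where $\chi+c=0$. The function $\chi+c$ changes sign at most twice. Hence there is a nonzero polynomial $\pi$ of degree at most two with $\pi\,(u_k-u_{k+1})\ge0$.

Suppose that $\bar X_{k+1}$ is tame. Then $\bar X_k-\bar X_{k+1}=W''$ with $W$ bounded, and $\pi W^{(4)}\ge0$. As $l\to\infty$,
\[
\int\pi(s)\zeta(s/l)\,W^{(4)}ds=\int\big(\pi(s)\zeta(s/l)\big)^{(4)}W\,ds=O(1/l).
\]
So $W^{(4)}=0$. Being bounded, $W$ is constant, and $\bar X_{k+1}=\bar X_0$. This completes the induction.
\end{proof}

\subsection{A trap for the backtracking rule}
For convenience we shift the horizon to $[-1,1]$. Consider
\begin{equation}\label{ex}
\begin{gathered}
\dot x_1=v-\tfrac12,\quad\dot x_2=1,\quad x(-1)=(-\tfrac12,-1),\\
V=\{0,1\},\qquad L=\tfrac12(x_1+x_2^3)^2.
\end{gathered}
\end{equation}
The relaxed cost is a strictly convex quadratic, with $B=1$ and $H(t,s)=1-\max\{t,s\}$. Let $v^*=1$ for $t<0$ and $v^*=0$ for $t>0$. Its switching function is $\phi^*(t)=(t|t|-t^4)/4$, so $v^*$ is the unique extremal. It is nondegenerate, with $Z=\{0,1\}$. Hence Algorithm \ref{alg} is uniformly linear on the set of all schedules. The algorithm of \cite{WE} is not.

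\begin{proposition}\label{zig}
Suppose that $\alpha<\eta$ and $\eta>\max\{1/3,\beta(1-\alpha)\}$, as holds for the values $\alpha=\beta=0.5$, $\eta=0.6$ used in \cite{WE}. For problem \eqref{ex} there are $c>0$ and six-arc schedules $\sigma_0$, with $|D_{\sigma_0}|>0$ arbitrarily small, such that for every selection map the algorithm of \cite{WE} satisfies
\[
|D_{\sigma_k}|>\tfrac12|D_{\sigma_0}|\quad\text{for all }k\le c|D_{\sigma_0}|^{-1/2}.
\]
\end{proposition}
\begin{proof}
The hypotheses allow us to choose $\gamma$ with
\[
\max\{\beta(1-\alpha),(1-\eta)/2\}<\gamma<\min\{1-\alpha,\eta\}.
\]
Fix a small $\varepsilon>0$, and then let $d>0$ be sufficiently small. Put $h=2\sqrt{(1-\gamma)d}$ and $I=[h,(1+\varepsilon)h]$. Let $j\ge0$ be the largest integer for which
\[
\xi=\sqrt{1-\beta^j}\quad\text{satisfies}\quad m_0:=\frac{\gamma d}{1-\xi}\le\varepsilon h.
\]
Since $\beta^j/2\le1-\xi\le\beta^j$, maximality gives $1-\xi=O(\sqrt d/\varepsilon)$. Let $\sigma_0$ differ from $v^*$ on an interval $E_0\subset I$ of length $m_0$ and an interval $E_1\subset-I$ of length $m_0\xi$.

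We show by induction that, for $k\le\varepsilon/(1-\xi)$, the schedule $\sigma_k$ differs from $v^*$ exactly on $E_k\cup E_{k+1}$, where $E_i\subset(-1)^iI$ and $\mu(E_i)=m_0\xi^i$. In this range $\xi^k\ge1-\varepsilon$. The two measures differ by $\gamma d\xi^k$, and $|H(t,s)-H(t,0)|\le2h$ for $s\in\pm I$. Therefore, uniformly in $t$,
\[
\phi_{\sigma_k}(t)=\phi^*(t)+(-1)^k\gamma d\,H(t,0)+O(\varepsilon d).
\]
On $\pm I$ we have $|\phi^*|=(1-\gamma+O(\varepsilon))d$. So the negative of the insertion gradient of the other mode is
\[
\begin{cases}
(1+O(\varepsilon))d&\text{on }E_k,\\
(1-2\gamma+O(\varepsilon))d&\text{on }E_{k+1},\\
\text{at most }(\gamma+O(\varepsilon))d&\text{elsewhere.}
\end{cases}
\]
Both $1-2\gamma$ and $\gamma$ are less than $\eta$. For small $\varepsilon$ it follows that $|D_{\sigma_k}|=(1+O(\varepsilon))d$ and $S_{\sigma_k,\eta}=E_k$.

Flipping any subset of $E_k$ of measure $\lambda$ changes the cost by
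\[
-(1+O(\varepsilon))\lambda d+\tfrac12(1+O(\varepsilon))\lambda^2.
\]
Trial $j$ has measure $\beta^jm_0\xi^k=(1+\xi)\gamma d\xi^k=(2\gamma+O(\varepsilon))d$. It is accepted because $\gamma<1-\alpha$. All earlier trials are rejected because $\gamma/\beta>1-\alpha$. Whichever subset is selected, the remaining part $E_{k+2}$ of $E_k$ has measure $m_0\xi^{k+2}$. This completes the induction. Finally, $\varepsilon/(1-\xi)$ is at least a positive constant times $d^{-1/2}$.
\end{proof}

\section{Conclusions}
With commuting control fields, admissible flips can converge at a uniformly linear rate near a nondegenerate extremal, however many modes tie. The backtracking rule can prevent this for every selection map, and at the second-order sliding mode of the double tank no rule achieves it.

Both negative results concern uniformity in the initial schedule. They do not exclude an asymptotically linear rate from a fixed one. The positive result counts flips rather than arithmetic operations, its constants are not explicit, and we have not tested it numerically. We do not know whether it extends to noncommuting fields, or to flips that always insert a minimizing mode.

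\section{Appendix}
{\it Proof of Proposition \ref{adw}.} We use induction on the number of hyperplanes, the empty family being trivial. We prove at the same time that there is $\gamma<1$ with the following property: any product containing all the projections has a linear part of norm at most $\gamma$ on the span of the normals. We may work in that span.

Cut a product into shortest blocks containing all the projections, followed by an incomplete remainder. A block has the form $PQ$, where $P$ is one projection and $Q$ contains all the others but not $P$. By induction, blocks and remainders map $0$ into a fixed bounded set.

Let $E$ be the span of the normals occurring in $Q$. The linear part of $Q$ is the identity on $E^\perp$ and, by induction, maps $E$ into itself with norm at most some $\gamma'<1$. Linear maps with these properties form a compact set. If such a map, followed by the linear part of $P$, preserves the norm of a vector, then that vector is orthogonal to all the normals and hence is zero. By compactness, all blocks contract by a common factor $\gamma<1$. Remainders are nonexpansive, so the auxiliary claim follows, and summing a geometric series gives boundedness.\qed

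{\it Proof of Lemma \ref{resp}.} Let $z,z'$ correspond to $u,u'$. Write $G_y=\sum y_iG_i$ and $F_u=F+G_u$, and let $D$ denote the Jacobian in $z$. Following Goh, define
\[
\zeta=z'-z+G_y(z')+\tfrac12(DG_y\,G_y)(z').
\]
We have $\dot z'=F_u(z')-G_{\dot y}(z')$ and $DG_{\dot y}\,G_y=DG_y\,G_{\dot y}$. Hence
\begin{equation}\label{goh}
\dot\zeta=F_u(z')-F_u(z)+(DG_y\,F_u)(z')+O(|y|^2).
\end{equation}
The $x$-part of $\zeta$ vanishes at $0$, because $y(0)=0$. Its $p$-part vanishes at $T$, because the $p$-parts of $G_y$ and $DG_y\,G_y$ are linear in $p$. The $x$-equation does not involve $p$. Gronwall's lemma, applied forward to the $x$-part and then backward to the $p$-part, gives $\|\zeta\|\le K\|y\|_{L^1}$. By \eqref{interp}, $\int(|y|^2+|\zeta|^2)\le K\|Y\|$.

Now expand \eqref{goh} about $z$. By commutation,
\[
\dot\zeta=DF_u(z)\zeta+E(z)y+O(|y|^2+|\zeta|^2),
\]
where $E(z)y=DG_y\,F-DF\,G_y$. The matrix $E$ is $C^1$ and does not depend on $u$. So $\xi=\zeta+E(z)Y$ satisfies
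\[
\dot\xi=DF_u(z)\xi+O(|Y|+|y|^2+|\zeta|^2).
\]
Its $x$-part at $0$ is $O(\|Y\|)$, and its $p$-part at $T$ is zero. The same Gronwall argument gives $\|\xi\|\le K\|Y\|$, and therefore $\|\zeta\|\le K\|Y\|$.

Finally, $\dot\phi_i=-G_iH_0$ and $z'-z=-G_y(z)+O(|\zeta|+|y|^2)$. Hence
\[
\dot\phi_{u'}-\dot\phi_u=B_uy+O(\|Y\|+|y|^2).
\]
Adding $\frac d{dt}(B_uY)=\dot B_uY-B_uy$ gives the bound on $\dot R$. Also $R(T)=0$, and integration with \eqref{interp} gives the last assertion.\qed

{\it Proof of Lemma \ref{max}.} By scaling, take $\delta=1$. Fix a symmetric matrix $A_0$ with $\kappa I\le A_0\le K_0I$. Apply Proposition \ref{adw}, in the inner product defined by $A_0$, to the hyperplanes $\{k:\ip{A_0k}b=2\}$, $b\in\mathcal N$. The projection associated with $b$ moves points parallel to $b$. The closed convex hull $\mathcal C$ of the orbit of $0$, including $0$, is compact. It is invariant under the projections because they are affine.

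If $A$ is close enough to $A_0$, then $\ip{Ak}b<1$ implies $\ip{A_0k}b<2$ for $k\in\mathcal C$ and $b\in\mathcal N$. Consequently,
\begin{equation}\label{body}
k\in\mathcal C,\ \ip{Ak}b<1\ \Longrightarrow\ k+sb\in\mathcal C\text{ for some }s>0.
\end{equation}
Finitely many such neighborhoods cover the allowed matrices. Since $A(\cdot)$ is $K_0$-Lipschitz, there is a smooth partition of unity $\{\psi_i\}$ on $[0,T]$, with sets $\mathcal C_i$ from a fixed finite list, such that \eqref{body} holds for $\mathcal C_i$ and $A(t)$ on the support of $\psi_i$. The list and the partition depend only on $\mathcal N,T,\kappa,K_0$.

Let $k_i(t)$ minimize $\frac12\ip{A(t)k}k-\ip{q(t)}k$ over $\mathcal C_i$, and put $e_i=q-Ak_i$. Both functions are Lipschitz, $e_i=q+O(1)$, and $e_i(T)=0$. The vector $e_i$ is an outward normal to $\mathcal C_i$ at $k_i$. Therefore, almost everywhere,
\begin{equation}\label{normal}
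\ip{\dot k_i}{e_i}=0,\qquad\ip{\dot k_i}{\dot e_i}\ge0.
\end{equation}

On the support of $\psi_i$, the inequality $\ip qb\le1$ implies $\ip{e_i}b\le0$. Otherwise $\ip{Ak_i}b<1$, and \eqref{body} contradicts normality. By hypothesis, then, $\psi_i\ip{e_i}{\dot y}\le0$. Integrate by parts, using $y(0)=0$, $e_i(T)=0$, and $y=-\Gamma\dot q$ with $\Gamma=A^{-1}$:
\begin{equation}\label{test}
\int\psi_i\ip{\dot e_i}{\Gamma\dot q}+\int\dot\psi_i\ip{e_i}{\Gamma\dot q}\le0.
\end{equation}

Now $\Gamma\dot q=\Gamma\dot e_i+\dot k_i+O(1)$. By \eqref{normal}, the first integral is at least $K^{-1}\int\psi_i|\dot e_i|^2-K$. The second equals $\int\dot\psi_i\ip{e_i}{\Gamma\dot e_i}+O(1+\|q\|)$. Integrating by parts once more, and then replacing $e_i$ by $q$, turns it into
\[
\tfrac12\big[\dot\psi_i\ip q{\Gamma q}\big]_0^T-\tfrac12\int\ip q{(\ddot\psi_i\Gamma+\dot\psi_i\dot\Gamma)q}+O(1+\|q\|).
\]
The terms quadratic in $q$ cancel when summed over $i$, since $\sum\psi_i=1$. Thus \eqref{test} gives
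\[
\sum_i\int\psi_i|\dot e_i|^2\le K(1+\|q\|).
\]
The function $e=\sum\psi_ie_i$ satisfies $e=q+O(1)$, $e(T)=0$, and $\dot e=\sum\psi_i\dot e_i+O(1)$. By the Cauchy--Schwarz inequality, $\|q\|\le K+K(1+\|q\|)^{1/2}$, and hence $\|q\|\le K$.\qed

\begin{thebibliography}{99}
\bibitem{EWA} M. Egerstedt, Y. Wardi, and H. Axelsson, ``Transition-time optimization for switched-mode dynamical systems,'' {\it IEEE Trans. Automat. Control}, vol. 51, 2006.
\bibitem{WE} Y. Wardi and M. Egerstedt, ``Algorithm for optimal mode scheduling in switched systems,'' arXiv:1107.3099, 2011.
\bibitem{WEH} Y. Wardi, M. Egerstedt, and M. Hale, ``Switched-mode systems: gradient-descent algorithms with Armijo step sizes,'' {\it Discrete Event Dyn. Syst.}, vol. 25, 2015.
\bibitem{CM} T. Caldwell and T. Murphey, ``Projection-based iterative mode scheduling for switched systems,'' arXiv:1709.02405.
\bibitem{HLS} M. Hahn, S. Leyffer, and S. Sager, ``Binary optimal control by trust-region steepest descent,'' {\it Math. Program.}, vol. 197, 2023.
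\bibitem{W} D. Wachsmuth, ``A topological derivative-based algorithm to solve optimal control problems with $L^0(\Omega)$ control cost,'' arXiv:2211.12246.
\bibitem{Dunn} J. C. Dunn, ``Rates of convergence for conditional gradient algorithms near singular and nonsingular extremals,'' {\it SIAM J. Control Optim.}, vol. 17, 1979.
\bibitem{KW} K. Kunisch and D. Walter, ``On fast convergence rates for generalized conditional gradient methods with backtracking stepsize,'' arXiv:2109.15217.
\bibitem{ABM} M. S. Aronna, J. F. Bonnans, and P. Martinon, ``A shooting algorithm for optimal control problems with singular arcs,'' arXiv:1206.0839.
\bibitem{ADW} R. Aharoni, P. Duchet, and B. Wajnryb, ``Successive projections on hyperplanes,'' {\it J. Math. Anal. Appl.}, vol. 103, 1984.
\bibitem{DI} P. Dupuis and H. Ishii, ``On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications,'' {\it Stochastics Stochastics Rep.}, vol. 35, 1991.
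\bibitem{Goh} B. S. Goh, ``Necessary conditions for singular extremals involving multiple control variables,'' {\it SIAM J. Control}, vol. 4, 1966.
\end{thebibliography}
\end{document}
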